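\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Up}{\textsc{Upper}}
\newcommand{\Lo}{\textsc{Lower}}
\DeclareMathOperator{\dist}{dist}

\title{Sensitivity Preprocessing under a Shared Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cummings and Durfee showed how to repair any real-valued statistic so that no individual's influence exceeds an allowance fixed in advance. We ask whether the allowances can be pooled. Can one enforce a single budget on the influences of all members of a database, and let every database divide it differently?

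We show that every convex budget can be enforced with no loss, provided that upward and downward influences are charged separately. The repaired function keeps the exactness, 2-approximation and Pareto optimality of the Cummings--Durfee function, which is the case where the budget is a box. For a bound on the $\ell_p$ norm of all the influences, the optimal loss is exactly $2^{1/p}$.

Linear budgets are exceptional. For $p=1$ the optimal loss is $2$ in every normed space, regardless of dimension. It is attained by a randomized algorithm that evaluates the statistic once, after $O(\log n)$ membership tests for the family of well-behaved databases. For $1<p<\infty$, the loss for Euclidean outputs is polynomial in the dimension, and constant loss needs exponentially many queries even for real outputs. We give applications to markets for privacy, average sensitivity and adaptive data analysis.
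\end{abstract}

\section{Introduction}

The noise needed to release a statistic privately depends on how far one person can move it. Write $\nabla_i f(D)=f(D)-f(D-i)$ for the \emph{influence} of record $i$ on a statistic $f$ at a database $D$. Cummings and Durfee \cite{CD20} showed that bounds on influence can be enforced on an arbitrary real-valued $f$. Given allowances $\Delta_i$, their Sensitivity-Preprocessing Function $g$ satisfies $|\nabla_i g(D)|\le\Delta_i$ everywhere. It equals $f$ at $D$ whenever $f$ obeys these bounds on all subsets of $D$. One of their motivations is a market for privacy, in which a buyer compensates people for the use of their data.

An individual's allowance is set without regard to who else is in the database, and this can be wasteful. Consider the maximum of $n$ numbers in $[0,1]$, with value $0$ on the empty database. Anyone might have influence $1$, so the allowances must add up to $n$. Yet at most one person has any influence on a given database. The buyer cares about the total bill, and would prefer to enforce a condition such as
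\begin{equation}\label{eq:intro}
\sum_{i\in D}|\nabla_i g(D)|^p\le 1\qquad\text{for every }D.
\end{equation}
Such sums are familiar elsewhere. Up to normalization, $p=1$ gives the average sensitivity of an algorithm, and $p=2$ gives the uncentered jackknife estimate of variance.

In this work we ask whether sensitivity preprocessing is possible under a shared budget of this kind. Lipschitz extension theorems do not answer the question, because \eqref{eq:intro} is not a Lipschitz condition for any metric. Indeed, the maximum of two $1$-Lipschitz functions is $1$-Lipschitz, whereas $-\mathbf 1[1\in D]$ and $-\mathbf 1[2\in D]$ satisfy \eqref{eq:intro} and their maximum does not.

\subsection{Our Results}

\subsubsection*{Budgeted preprocessing overview}

A budget is a convex set of permitted influence vectors. A function \emph{respects} it if the vector of upward influences and the vector of downward influences each lie in that set.

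\begin{theorem}[Informal version of Theorem \ref{thm:main}]
For every budget and every real-valued $f$, there is a function $g$ that respects the budget on all databases. The value $g(D)$ depends only on the values of $f$ on subsets of $D$. It equals $f(D)$ if $f$ respects the budget on those subsets. In general, its error is at most twice the best possible worst-case error on them.
\end{theorem}

The construction is greedy, as in \cite{CD20}, and the issue is whether it can get stuck. For a box, an obstruction is a pair of individuals. For a general budget it is a pair of disjoint, weighted groups of individuals. We rule it out by deleting one random member of each group.

\subsubsection*{Optimality}

Suppose that the $\ell_p$ norm of the influences of $f$ is at most $1$ on a family of databases closed under deletion. The \emph{stretch} of an extension of $f$ is the largest value of this norm over all databases.

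\begin{theorem}[Informal version of Theorem \ref{thm:stretch}]
For real-valued functions and $1\le p\le\infty$, the optimal stretch is $2^{1/p}$.
\end{theorem}

\subsubsection*{Efficient Implementation and Higher Dimensions}

The general construction of \cite{CD20} takes exponential time, and beyond two dimensions it treats each coordinate separately. A linear budget removes the dependence on dimension. It also gives a fast algorithm whenever the well-behaved databases can be recognized.

\begin{theorem}[Informal version of Theorem \ref{thm:linear} and Corollary \ref{cor:linear}]
For $p=1$ and outputs in any normed space, the optimal stretch is $2$. It is attained by the expectation of the following procedure: delete records in random order until the database enters the family, and evaluate $f$ there.
\end{theorem}

Both advantages are lost for larger exponents.

\begin{theorem}[Informal version of Proposition \ref{prop:queries} and Theorem \ref{thm:dimension}]
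Let $1<p<\infty$. For real outputs, constant stretch requires $2^{\Omega(n)}$ queries. For outputs in $\ell_2^d$, the optimal stretch is $\Omega_p(d^{1/6})$, and it is $\Omega_p(d^{1/4})$ if $p\le2$.
\end{theorem}

\subsubsection*{Applications}

Any real statistic can be released with personalized privacy while the total convex cost of the realized privacy losses stays bounded on every database (Corollary \ref{cor:market}). We also answer $k$ adaptively chosen black-box queries with error $\widetilde O(k^{1/4}\sqrt v+k^{1/2}\Delta)$ (Proposition \ref{prop:adaptive}). Here $v$ bounds the sum of squared influences and $\Delta$ the largest influence. These bounds need only hold on the subsets of a typical fresh sample.

\subsection{Related Work}

\subsubsection*{Enforcing worst-case sensitivity}

The closest work is \cite{CD20}. We take from it the greedy recursion, the comparison of $D-i$ and $D-j$ through $D-i-j$, and the two notions of optimality. Lipschitz extensions were brought to privacy in \cite{BBDS13,KNRS13}, with vector-valued versions in \cite{RS16}. Lipschitz filters \cite{JR13,LLRV25} and privacy wrappers \cite{LRSS25} handle untrusted functions, and \cite{AAS26} gives wrappers for vector outputs. All of these control the change between each pair of neighbors separately. We know of no earlier extension theorem for a joint budget on the influences at a database.

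\subsubsection*{Data-dependent and average influence}

Ghosh and Roth \cite{GR15} price each individual's privacy parameter. Wang \cite{Wan19} studies the privacy loss of a given individual at a given database, together with its moments over the members of the database. That work measures these losses for a given algorithm, whereas we enforce a bound on them. Varma and Yoshida \cite{VY21} design graph algorithms with small average sensitivity. Feldman and Steinke \cite{FS18} use average leave-one-out stability to answer adaptive linear queries with error that scales with their standard deviation. Section \ref{sec:adaptive} applies their method to nonlinear queries.

\subsection{Organization}

Section \ref{sec:prelim} defines budgets. Section \ref{sec:main} gives the general construction, and Section \ref{sec:opt} treats its optimality and hardness. Section \ref{sec:linear} handles linear budgets, Section \ref{sec:apps} gives the applications, and Section \ref{sec:dim} proves the lower bound in high dimensions.

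\section{Preliminaries}\label{sec:prelim}

A database is a finite subset of a universe $U$ of records. Each record includes the identity of its owner, and neighboring databases differ by adding or removing one record. A nonempty family of databases is \emph{hereditary} if it is closed under taking subsets. Write $x_+=\max\{x,0\}$. For real-valued $f$, let
\[
\nabla^+f(D)=\big((\nabla_i f(D))_+\big)_{i\in D},\qquad
\nabla^-f(D)=\big((-\nabla_i f(D))_+\big)_{i\in D}.
\]
For $S\subseteq D$, we regard $\R^S$ as a subspace of $\R^D$ by padding with zeros.

\begin{definition}[Budget]
A \emph{budget} $K$ assigns to every database $D$ a nonempty compact convex set $K_D\subseteq\R_{\ge0}^D$ such that
\begin{enumerate}
\item if $z\in K_D$ and $0\le z'\le z$, then $z'\in K_D$;
\item if $S\subseteq D$, then $K_S\subseteq K_D$.
\end{enumerate}
A function $f$ \emph{respects $K$ at $D$} if both $\nabla^+f(D)$ and $\nabla^-f(D)$ lie in $K_D$.
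\end{definition}

Examples are the boxes $\prod_{i\in D}[0,\Delta_i]$, the sets $\{z\ge0:\|z\|_p\le b(D)\}$ with $p\ge1$ and $b$ nondecreasing under inclusion, and intersections of these.

\begin{definition}[Total influence and stretch]
For $f$ with values in a normed space $Y$, let $I_pf(D)$ be the $\ell_p$ norm of $(\|\nabla_if(D)\|)_{i\in D}$. Let $s_p(Y)$ be the infimum of all $s$ with the following property. For every $U$, every hereditary $\F$ and every $f:\F\to Y$ with $I_pf\le1$ on $\F$, some extension $g$ of $f$ satisfies $I_pg\le s$ on all databases.
\end{definition}

Throughout, $1/p+1/q=1$. Our lower bounds use the fact that a shared budget limits the influence of groups.

\begin{lemma}\label{lem:group}
Let $p>1$ and suppose that $I_pg\le s$ everywhere. If $S\subseteq D$ and $|D\setminus S|=m$, then $\|g(D)-g(S)\|\le sq\,m^{1/q}$.
\end{lemma}

\begin{proof}
Delete the records of $D\setminus S$ one at a time, always choosing the least influential. When $j$ of them remain, the step changes $g$ by at most $sj^{-1/p}$. Finally, $\sum_{j\le m}j^{-1/p}\le qm^{1/q}$.
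\end{proof}

\section{Budgeted Sensitivity-Preprocessing Function}\label{sec:main}

\begin{definition}\label{def:g}
Given a real-valued $f$ and a budget $K$, set $g(\emptyset)=f(\emptyset)$. For $D\ne\emptyset$, let
\begin{align*}
\Up(D)&=\max\big\{y:\ \big((y-g(D-i))_+\big)_{i\in D}\in K_D\big\},\\
\Lo(D)&=\min\big\{y:\ \big((g(D-i)-y)_+\big)_{i\in D}\in K_D\big\},
\end{align*}
and let $g(D)$ be the point of $[\Lo(D),\Up(D)]$ closest to $f(D)$.
\end{definition}

The two sets in this definition are closed half-lines, since $K_D$ is compact and closed under decreasing coordinates. Hence $[\Lo(D),\Up(D)]$ consists of exactly those values at $D$ that respect the budget. For a box we recover the function of \cite{CD20}.

\subsection{Algorithmic Construction}

To evaluate $g(D)$, process the subsets of $D$ in order of size. Each subset needs one evaluation of $f$ and the solution of two monotone problems in one real variable.

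\begin{theorem}\label{thm:main}
For every $f$ and $K$, the function $g$ is well defined, and $g(D)$ is determined by the $2^{|D|}$ values of $f$ on subsets of $D$. Moreover:
\begin{enumerate}
\item $g$ respects $K$ at every database.
\item If $h$ respects $K$ at every subset of $D$, then
\[
|f(D)-g(D)|\le2\max_{S\subseteq D}|f(S)-h(S)|.
\]
In particular, $g(D)=f(D)$ if $f$ respects $K$ at every subset of $D$.
\item If $h\ne g$ respects $K$ everywhere, then $|f(D)-h(D)|>|f(D)-g(D)|$ for some $D$.
\end{enumerate}
\end{theorem}

\subsection{Correctness}

\begin{lemma}\label{lem:key}
Let $D\ne\emptyset$. If $g$ is defined on the proper subsets of $D$ and respects $K$ at each of them, then $\Lo(D)\le\Up(D)$.
\end{lemma}

\begin{proof}
Suppose that $\Up(D)<y<\Lo(D)$. Write $g_i=g(D-i)$, and put
\[
a_i=(y-g_i)_+,\qquad b_i=(g_i-y)_+ .
\]
The vectors $a$ and $b$ have disjoint supports, and neither belongs to $K_D$.

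Let $H(\alpha)=\max_{z\in K_D}\langle\alpha,z\rangle\ge0$. By separation, some $\alpha$ satisfies $\langle\alpha,a\rangle>H(\alpha)$. Set to zero every coordinate of $\alpha$ that is negative or lies outside the support of $a$. This does not decrease $\langle\alpha,a\rangle$. It does not increase $H(\alpha)$, because $K_D$ is closed under zeroing coordinates. After scaling, $\alpha$ is therefore a probability vector on the support of $a$ with $\langle\alpha,a\rangle>H(\alpha)$. In the same way, there is a probability vector $\beta$ on the support of $b$ with $\langle\beta,b\rangle>H(\beta)$.

If $\alpha_i\beta_j>0$, then $i\ne j$ and
\[
a_i+b_j=g_j-g_i=\nabla_i g(D-j)-\nabla_j g(D-i).
\]
Averaging with weights $\alpha_i\beta_j$ gives
\[
\langle\alpha,a\rangle+\langle\beta,b\rangle
\le\sum_j\beta_j\langle\alpha,\nabla^+g(D-j)\rangle
+\sum_i\alpha_i\langle\beta,\nabla^-g(D-i)\rangle
\le H(\alpha)+H(\beta).
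\]
The last step uses $\nabla^\pm g(D-i)\in K_{D-i}\subseteq K_D$. This contradicts the choice of $\alpha$ and $\beta$.
\end{proof}

\subsection{Error Bounds}

\begin{lemma}\label{lem:nonexp}
If Definition \ref{def:g} produces $g$ from $f$ and $g'$ from $f'$, then
\[
|g(D)-g'(D)|\le\max_{S\subseteq D}|f(S)-f'(S)|.
\]
\end{lemma}

\begin{proof}
Both $\Up(S)$ and $\Lo(S)$ are nondecreasing in the values $g(S-i)$. Adding a constant to all of those values adds it to both endpoints. Since $g(S)$ is the median of $\Lo(S)$, $f(S)$ and $\Up(S)$, induction shows that $f\le f'+\eta$ on the subsets of $D$ implies $g\le g'+\eta$ there. The same holds with $f$ and $f'$ exchanged.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Lemma \ref{lem:key} and induction on $|D|$ show that $g$ is well defined and satisfies (1).

For (2), the recursion leaves $h$ unchanged on the subsets of $D$. Lemma \ref{lem:nonexp} therefore gives $|g(D)-h(D)|\le\max_{S\subseteq D}|f(S)-h(S)|$, and the triangle inequality gives the claim.

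For (3), take a minimal $D$ with $h(D)\ne g(D)$. If $D=\emptyset$, then $g$ is exact at $D$ and $h$ is not. Otherwise $h(D)$ lies in $[\Lo(D),\Up(D)]$, and $g(D)$ is the unique point of this interval closest to $f(D)$.
\end{proof}

\section{Optimality and Hardness}\label{sec:opt}

\subsection{Optimal stretch}

\begin{theorem}\label{thm:stretch}
For $1\le p\le\infty$, we have $s_p(\R)=2^{1/p}$.
\end{theorem}

\begin{proof}
Give $f$ arbitrary values outside $\F$, and apply Theorem \ref{thm:main} with $K_D=\{z\ge0:\|z\|_p\le1\}$. Then $g=f$ on $\F$. The vectors $\nabla^\pm g(D)$ have disjoint supports and norm at most $1$, so $I_pg\le2^{1/p}$.

For the lower bound, let $f$ take the values $0,1,-1$ on $\emptyset,\{1\},\{2\}$. Any value $y$ at $\{1,2\}$ gives total influence $\|(y-1,y+1)\|_p\ge2^{1/p}$.
\end{proof}

This example shows that the two signs must be charged separately in Theorem \ref{thm:main}. Convexity cannot be dropped either.

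\begin{remark}
Let $U=\{1,2,3,4\}$. Put $f=1$ on the sets $3,4,13,24,34,134,234$, and $f=0$ on the other proper subsets. Every proper subset has at most one influential record. Thus, for $0<p<1$, the function $f$ respects the nonconvex set $\{z\ge0:\sum z_i^p\le1\}$ at all of them. The four values $f(U-i)$ are $1,1,0,0$, so any value at $U$ makes one sign cost at least $2^{1-p}>1$.
\end{remark}

\subsection{Hardness for $p>1$}

A query $S$ returns $f(S)$ if $S\in\F$, and $\bot$ otherwise. We hide a region where $f$ is large, as in the query lower bounds of \cite{LLRV25,LRSS25}.

\begin{proposition}\label{prop:queries}
Let $1<p\le\infty$, $s\ge1$, $|U|=n$ and $m=\lfloor n/(16qs)^q\rfloor$. Suppose that a randomized algorithm has the following guarantee for all hereditary $\F$ and real $f$ with $I_pf\le1$ on $\F$. With probability at least $2/3$, its output is within $n^{1/q}/4$ of $g(U)$ for some extension $g$ with $I_pg\le s$. Then it makes at least $2^m/6$ queries in the worst case.
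\end{proposition}

\begin{proof}
Choose a uniform $m$-subset $B$ of $U$ and an independent uniform sign $\xi$. Let
\[
\F=\{S:|S|\le n/2\ \text{ or }\ S\cap B=\emptyset\},\qquad
f(S)=\xi\,n^{-1/p}(|S|-n/2)_+ .
\]
Then $I_pf\le1$, and $\xi f(U\setminus B)\ge\frac7{16}n^{1/q}$. By Lemma \ref{lem:group}, every extension with $I_pg\le s$ satisfies $\xi g(U)\ge\frac38n^{1/q}$. The algorithm therefore finds $\xi$ with probability at least $2/3$.

Its answers do not depend on $(B,\xi)$ until it queries a set of size greater than $n/2$ that avoids $B$. A fixed set of that size avoids $B$ with probability at most $2^{-m}$. With $Q$ queries, the success probability is thus at most $\frac12+Q2^{-m}$.
\end{proof}

\section{Efficient Implementation for Linear Budgets}\label{sec:linear}

Let $\F$ be hereditary, and let record $i$ have a price $c_i>0$. Give each record an independent exponential clock of rate $c_i$. Delete the records of $D$ in the order in which their clocks ring, and let $A(D)$ be the first database in this sequence that belongs to $\F$. In particular, $A(D)=D$ for $D\in\F$. Since $\F$ is hereditary, binary search finds $A(D)$ with $\lceil\log_2(|D|+1)\rceil$ membership tests. In the analysis, all databases use the same clocks.

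\begin{theorem}\label{thm:linear}
Let $f$ map $\F$ into a metric space, and let $b\ge0$ be nondecreasing under inclusion. Suppose that
\[
\sum_{i\in S}c_i\dist\big(f(S),f(S-i)\big)\le b(S)\qquad\text{for all }S\in\F.
\]
Then every database $D$ satisfies
\[
\sum_{i\in D}c_i\,\E\dist\big(f(A(D)),f(A(D-i))\big)\le2b(D).
\]
\end{theorem}

Removing one record may let the process stop much earlier. We control this effect by counting pivotal records, as in the Shapley--Shubik index \cite{SS54}.

\begin{proof}
Let $D=R_0\supset R_1\supset\dots\supset R_n=\emptyset$ be the full deletion sequence. It is a Markov chain, which moves from $R$ to $R-j$ with probability $c_j/c(R)$, where $c(R)=\sum_{j\in R}c_j$. Let $\pi(R)$ be the probability that it visits $R$. We write $R-i=R$ when $i\notin R$.

Let $\tau$ be the first index with $R_\tau\in\F$, and let $\tau_i\le\tau$ be the first index with $R_{\tau_i}-i\in\F$. Then $A(D)=R_\tau$ and $A(D-i)=R_{\tau_i}-i$. The triangle inequality gives
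\[
\dist\big(f(A(D)),f(A(D-i))\big)\le\dist\big(f(R_\tau),f(R_\tau-i)\big)+V_i,
\]
where
\[
V_i=\sum_{\tau_i\le l<\tau}\dist\big(f(R_l-i),f(R_{l+1}-i)\big).
\]
The first terms, weighted by $c_i$, add up to at most $b(R_\tau)\le b(D)$.

Call $(R,i)$ \emph{pivotal} if $R\notin\F$ and $R-i\in\F$. Since $\F$ is hereditary, $\tau_i\le l<\tau$ holds exactly when $(R_l,i)$ is pivotal. The hypothesis at $R-i$ now gives
\[
\E V_i=\sum_{R:\,(R,i)\text{ pivotal}}\frac{\pi(R)}{c(R)}\sum_{j\in R-i}c_j\dist\big(f(R-i),f(R-i-j)\big)
\le b(D)\sum_{R:\,(R,i)\text{ pivotal}}\frac{\pi(R)}{c(R)}.
\]
Consequently,
\[
\sum_{i\in D}c_i\,\E V_i\le b(D)\sum_{(R,i)\text{ pivotal}}\pi(R)\frac{c_i}{c(R)}.
\]
The last sum is the expected number of steps that lead from outside $\F$ into $\F$. There is at most one such step.
\end{proof}

\begin{corollary}\label{cor:linear}
Every nonzero normed space $Y$ has $s_1(Y)=2$.
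\end{corollary}

\begin{proof}
Take $c_i=1$ and $g(D)=\E f(A(D))$. Theorem \ref{thm:linear} and convexity of the norm give $I_1g\le2$. For the lower bound, use the values $0,e,-e$ in the example of Theorem \ref{thm:stretch}, where $\|e\|=1$. Every $y$ has $\|y-e\|+\|y+e\|\ge2$.
\end{proof}

The \emph{average sensitivity} \cite{VY21} of a randomized algorithm $\mathcal M$ at $D$ is the mean, over $i\in D$, of the earth mover's distance between the laws of $\mathcal M(D)$ and $\mathcal M(D-i)$.

\begin{corollary}
Suppose that $\mathcal M$ has average sensitivity at most $\beta(|D|)$ on a hereditary family, where $n\beta(n)$ is nondecreasing. Then $\mathcal M(A(D))$ agrees with $\mathcal M$ on that family, runs $\mathcal M$ once, and has average sensitivity at most $2\beta(|D|)$ on every input.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:linear} with $c_i=1$, with $b(S)=|S|\beta(|S|)$, and with $f(S)$ the law of $\mathcal M(S)$. Then use the joint convexity of the earth mover's distance under mixtures.
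\end{proof}

\section{Applications of Budgeted Preprocessing}\label{sec:apps}

\subsection{Markets for privacy}

The \emph{realized loss} $\epsilon_i(D)$ of a mechanism is the largest absolute log-likelihood ratio between its outputs on $D$ and on $D-i$ \cite{Wan19}. Suppose that individual $i$ demands $\epsilon_i(D)\le\epsilon_i$ for all $D$, which is personalized differential privacy. Suppose also that a loss $\epsilon$ costs her $\phi_i(\epsilon)$, where $\phi_i$ is convex and nondecreasing with $\phi_i(0)=0$.

\begin{corollary}\label{cor:market}
Fix $\sigma,B>0$, and preprocess any real-valued $f$ with the budget
\[
K_D=\Big\{z\ge0:\ z_i\le\sigma\epsilon_i\text{ for all }i,\quad\sum_{i\in D}\phi_i(z_i/\sigma)\le B\Big\}.
\]
On every database, the release $g(D)+\mathrm{Lap}(\sigma)$ satisfies $\epsilon_i(D)\le\epsilon_i$ for all $i$, and $\sum_{i\in D}\phi_i(\epsilon_i(D))\le2B$. It is centered at $f(D)$ whenever $f$ respects $K$ at every subset of $D$.
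\end{corollary}

\begin{proof}
For Laplace noise, $\epsilon_i(D)=|\nabla_ig(D)|/\sigma$. Apply Theorem \ref{thm:main} and add the costs of the two signs.
\end{proof}

The realized losses depend on the data and must stay confidential. The bound $2B$ can be announced in advance.

\subsection{Adaptive data analysis}\label{sec:adaptive}

Let $X$ consist of $n$ independent records, labeled $1,\dots,n$, and let $X'$ be an independent copy. An analyst adaptively submits $k$ measurable statistics $f_j$, each with parameters $v_j,\Delta_j>0$. Call query $j$ \emph{valid} if, with probability at least $3/4$ over $X'$, every $S\subseteq X'$ satisfies
\[
I_2f_j(S)^2\le v_j\qquad\text{and}\qquad I_\infty f_j(S)\le\Delta_j .
\]
Nothing is assumed about $f_j$ on the actual sample $X$, to which it may have been fitted.

\begin{proposition}\label{prop:adaptive}
Let $\theta=(k\ln 2k)^{1/4}$, and let $m_j$ be a median of $f_j(X')$. There is a mechanism, evaluating the queries only on subsets of $X$, whose answers $y_j$ satisfy
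\[
\E\max_{j\text{ valid}}\frac{|y_j-m_j|}{\max\{\theta\sqrt{v_j},\ \theta^2\Delta_j\}}\le9 .
\]
\end{proposition}

For queries of global sensitivity $\Delta$, the error in \cite{BNS16} is $\widetilde O(k^{1/4}\Delta\sqrt n)$, which corresponds to the extreme case $v=n\Delta^2$. Our bound has the form obtained for linear queries in \cite{FS18}, whose analysis we follow. Their algorithm is efficient and estimates the variance itself, while ours takes exponential time and is given $v_j$.

\begin{proof}
Divide $f_j$ by $\max\{\sqrt{v_j},\theta\Delta_j\}$, so that we must bound the expected maximum error by $9\theta$. Let $g_j$ be its preprocessing with the budget $\{z\ge0:\|z\|_2\le1,\ \|z\|_\infty\le1/\theta\}$. Then $(I_2g_j)^2\le2$ and $I_\infty g_j\le1/\theta$ everywhere. Answer with $g_j(X)+N(0,\sigma^2)$, where $\sigma^2=k/\theta^2$. Fix the analyst's coins, and let $T(D)$ be the transcript on database $D$.

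Independence of the records and the chain rule for relative entropy bound the mutual information:
\[
I(X;T(X))\le\sum_i\E\,\mathrm{KL}\big(T(X)\,\|\,T(X-i)\big)
=\E\sum_j\sum_i\frac{(\nabla_ig_j(X))^2}{2\sigma^2}\le\theta^2 .
\]

Fix a transcript and an index $j$. Let $Z=g_j(X')$, $Z_i=g_j(X'-i)$ and $\mu_j=\E Z$. Since $Z_i$ does not depend on the $i$th record, the modified logarithmic Sobolev inequality \cite[Theorem 6.6]{BLM13} states that
\[
\mathrm{Ent}(e^{\lambda Z})\le\sum_i\E\big[e^{\lambda Z}\psi(-\lambda(Z-Z_i))\big],\qquad\psi(x)=e^x-x-1 .
\]
We have $\psi(x)\le x^2$ for $x\le1$. For $|\lambda|\le\theta$, the right side is therefore at most $2\lambda^2\E e^{\lambda Z}$. Herbst's argument gives $\ln\E e^{\pm\theta(Z-\mu_j)}\le2\theta^2$. Sum these exponential moments over $j$ and both signs. The variational formula for relative entropy then yields
\[
\E\max_j|g_j(X)-\mu_j|\le\frac{\theta^2+\ln2k+2\theta^2}{\theta}\le4\theta .
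\]

The added noise contributes at most $\sigma\sqrt{2\ln2k}=\sqrt2\,\theta$. For a valid query, $Z=f_j(X')$ with probability at least $3/4$, so each of the events $Z\ge m_j$ and $Z\le m_j$ has probability at least $1/4$. The Efron--Stein inequality gives $\mathrm{Var}\,Z\le2$, and Chebyshev's inequality gives $|m_j-\mu_j|\le2\sqrt2$. Since $\theta>0.9$, the three contributions add up to at most $9\theta$.
\end{proof}

\section{Higher Dimensions for $p>1$}\label{sec:dim}

We now show that Corollary \ref{cor:linear} has no dimension-free analogue for $1<p<\infty$. This holds even for extensions that may depend on all values of $f$.

\begin{theorem}\label{thm:dimension}
There is an absolute constant $c>0$ such that, for $1<p<\infty$ and $\gamma=1/(2+\min\{q,2\})$,
\[
s_p(\ell_2^d)\ge c\,q^{-2}\,d^{1/2-\gamma}.
\]
\end{theorem}

In our example, a database encodes a point $u\in[0,1]^d$. It is well behaved only after a block of records naming some point $x$ has been deleted. On such databases $f$ can read its value from the name $x$, so the records encoding $u$ have little influence. When no block has been deleted, any extension must follow $u$ in all $d$ directions at once. Partitions of unity and averaging of derivatives are standard tools in Lipschitz extension \cite{JL84,LN05}, and we use both.

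Put
\[
\rho=d^{1/q-\gamma},\qquad r=d^{1/q-1/2}.
\]
We may assume $\rho/r=d^{1/2-\gamma}\ge12$, since $s_p\ge1$. We will need the implication
\begin{equation}\label{eq:norms}
\|z\|_q\le4\rho\ \text{ and }\ \|z\|_\infty\le1\quad\Longrightarrow\quad\|z\|_2\le4d^\gamma\qquad(z\in\R^d).
\end{equation}
It follows from $\|z\|_2\le d^{1/2-1/q}\|z\|_q$ when $q\ge2$, and from $\|z\|_2\le\|z\|_q^{q/2}$ when $q\le2$.

\subsection{A smooth model}

Choose an integer $N\ge\max\{d/r^q,\rho/r\}$. Let $P=\{0,\frac1N,\dots,1\}^d$ and $o=(\frac12,\dots,\frac12)$. Consider points $v=(a,a',t)$ of the box $[0,2]^d\times[0,2]^d\times[0,2]^P$, and define
\[
\Omega=\{v:\ \text{some }x\in P\text{ has }a\ge x,\ a'\ge\mathbf 1-x,\ t_x\ge1\}.
\]
This set is compact and closed under increasing coordinates within the box.

Fix a $C^1$ function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$, vanishes on $[2,\infty)$, and has $|\chi'|\le2$. Define
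\[
\nu=\|(a+a'-\mathbf 1,\ rt)\|_q,\qquad
w_x=\big|t_x\,\chi(\|a-x\|_q/\rho)\big|^q,\qquad
W=\sum_{x\in P}w_x,\qquad
\bar x=\frac1W\sum_{x\in P}w_xx,
\]
and let
\[
\Phi(v)=\frac\rho{\sqrt d}\,\chi(2\nu/\rho)\,(\bar x-o),
\]
with $\Phi=0$ where $\nu>\rho$.

Suppose that $v\in\Omega$ has witness $x$ and that $\nu\le\rho$. Then $0\le a-x\le a+a'-\mathbf 1$, so $\|a-x\|_q\le\rho$ and $W\ge w_x\ge1$. Also, $\nu\ge r>0$ on $\Omega$. Hence $\Phi$ is well defined and $C^1$ on a neighborhood of $\Omega$. We measure derivatives by
\[
J(\Psi)=\Big(\sum_k\|\partial_{a_k}\Psi\|_2^p+\sum_k\|\partial_{a'_k}\Psi\|_2^p+r^{-p}\sum_x\|\partial_{t_x}\Psi\|_2^p\Big)^{1/p}.
\]

\begin{lemma}\label{lem:smooth}
On $\Omega$ we have $J(\Phi)\le16q$.
\end{lemma}

\begin{proof}
We may assume $\nu\le\rho$, so that $W\ge1$ and $\|t\|_q\le\rho/r$. The gradient of the $\ell_q$ norm has $\ell_p$ norm $1$. Thus $J(\nu)\le2$ and $J(\chi(2\nu/\rho))\le8/\rho$.

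Every partial derivative of $\bar x$ has the form $W^{-1}\sum_x(\partial w_x)(x-\bar x)$. Only points with $\|a-x\|_q\le2\rho$ contribute, and $\bar x$ is an average of such points. By \eqref{eq:norms}, they satisfy $\|x-\bar x\|_2\le4d^\gamma$. Furthermore,
\[
|\partial_{t_x}w_x|\le q\,w_x^{1/p},\qquad
\sum_x\big\|(\partial_{a_k}w_x)_k\big\|_p\le\frac{2q}\rho\sum_xw_x^{1/p}t_x\le\frac{2q}\rho W^{1/p}\|t\|_q\le\frac{2q}rW^{1/p}.
\]
The $t$-derivatives therefore contribute at most $4qd^\gamma/r$ to $J(\bar x)$, and the $a$-derivatives at most $8qd^\gamma/r$. The $a'$-derivatives vanish. Since $\|\bar x-o\|_2\le\sqrt d/2$, the product rule gives
\[
J(\Phi)\le\frac\rho{\sqrt d}\Big(\frac8\rho\cdot\frac{\sqrt d}2+\frac{12qd^\gamma}r\Big)=4+12q\le16q.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:dimension}}

\begin{proof}
Let $M$ be a large multiple of $N$, and put $L=\lceil r^qM\rceil\le2r^qM$. The universe has $2M$ records of each type $a_k$ and $a'_k$, and $2L$ records of each type $t_x$. The \emph{profile} $v(S)$ of a database lists the number of missing records of each type, divided by $M$ or $L$ respectively. The family $\F=\{S:v(S)\in\Omega\}$ is hereditary. On it, define $f(S)=M^{1/q}\Phi(v(S))$.

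Deleting a record moves the profile by $1/M$ or $1/L$ along a coordinate segment in $\Omega$. The derivatives of $\Phi$ are uniformly continuous on $\Omega$, and $(M/L)^{p-1}\le r^{-p}$. As $M\to\infty$, it follows that
\[
I_pf(S)^p\le2J(\Phi)(v(S))^p+o(1)
\]
uniformly over $S\in\F$. By Lemma \ref{lem:smooth}, we can fix $M$ so that $I_pf\le32q$ on $\F$.

Let $g$ be an extension of $f$ with $I_pg\le s$. For $u$ in the grid $\{0,\frac1M,\dots,1\}^d$, let $S_u$ be a uniformly random database with profile $(u,\mathbf 1-u,0)$. Put $G(u)=M^{-1/q}\,\E g(S_u)$. We bound $\E_u\langle G(u),u-o\rangle$ from both sides, for $u$ uniform on the grid.

\emph{Lower bound.} Choose $x\in P$ with $\|x-u\|_\infty\le1/N$. Since $dM/N\le L$, at most $2L$ deletions and $L$ insertions turn $S_u$ into a database with profile $(x,\mathbf 1-x,e_x)$. This profile lies in $\Omega$ and has $\nu=r\le\rho/2$ and $\bar x=x$. Thus $\Phi=\rho(x-o)/\sqrt d$ there. Two applications of Lemma \ref{lem:group} give
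\[
\Big\|G(u)-\frac\rho{\sqrt d}(u-o)\Big\|_2\le3qs\,(L/M)^{1/q}+\frac\rho N\le(6qs+1)\,r .
\]
We have $\E_u\|u-o\|_2^2\ge d/12$ and $\|u-o\|_2\le\sqrt d/2$. Since $r\sqrt d=d^{1/q}$, it follows that
\begin{equation}\label{eq:lower}
\E_u\langle G(u),u-o\rangle\ge d^{1/q}\Big(\frac{d^{1/2-\gamma}}{12}-3qs-\frac12\Big).
\end{equation}

\emph{Upper bound.} Let $\delta_k(u)$ be the expectation of $\|\nabla_ig(S_u)\|_2$ for a uniform record $i\in S_u$ of type $a_k$. Define $\delta'_k(u)$ in the same way for type $a'_k$. The database $S_u$ contains at least $M$ records of each of these $2d$ types, and $3dM$ of them in all. H\"older's inequality gives
\[
\sum_k\big(\delta_k(u)+\delta'_k(u)\big)\le(3dM)^{1/q}s/M .
\]
Suppose that $u'=u+e_k/M$ is also in the grid. Deleting a uniform $a_k$-record from $S_u$ gives the same distribution as deleting a uniform $a'_k$-record from $S_{u'}$. Therefore
\[
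\|G(u')-G(u)\|_2\le M^{-1/q}\big(\delta_k(u)+\delta'_k(u')\big).
\]
On a grid line in direction $k$, the factor $u_k-\frac12$ has mean zero and absolute value at most $\frac12$. The mean of $(u_k-\frac12)G_k(u)$ on that line is thus at most half the total variation of $G_k$ along it. Averaging over lines and summing over $k$, we obtain
\begin{equation}\label{eq:upper}
\E_u\langle G(u),u-o\rangle\le\frac{M+1}2\,M^{-1/q}\,\E_u\sum_k\big(\delta_k(u)+\delta'_k(u)\big)\le3s\,d^{1/q}.
\end{equation}

Together with $d^{1/2-\gamma}\ge12$, inequalities \eqref{eq:lower} and \eqref{eq:upper} give $s\ge d^{1/2-\gamma}/(144q)$. Dividing $f$ by $32q$ proves the theorem.
\end{proof}

\section{Future Directions}

We have determined the optimal stretch for real outputs at every $p\ge1$, and for all normed spaces at $p=1$. For $p>1$ we do not determine its exact growth with the dimension. In the quadratic case, Theorem \ref{thm:dimension} and coordinatewise preprocessing place $s_2(\ell_2^d)$ between $\Omega(d^{1/4})$ and $\sqrt{2d}$. We also leave open whether concave costs, which cannot be enforced without loss, can be enforced with a constant loss.

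\end{document}
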